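# Channel Gain Cartography From the Maps of a Few Fixed Radios: Exactly Which Links Are Determined

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gain maps are commonly surveyed for one fixed radio at a time, whereas spatial reuse needs the gains between arbitrary pairs of points. This paper asks which of those gains follow from the maps of a few fixed radios, called anchors. The setting is the continuous normalized ellipse model with excess path length δ, noiseless data and known pathloss. The spatial loss field (SLF) has unknown support and at most polynomial growth. For maps given on the whole plane, the question is answered for every finite set of anchors and every link. One anchor determines no link but its own. Two or more determine a link if and only if every straight line passing closer than δ/2 to all anchors meets the ellipse of that link. Hence the SLF is determined if and only if the anchors do not fit in a strip narrower than δ, and the least number of anchors is three. If the maps have a finite range exceeding about twice the anchor spacing, three anchors that are not nearly collinear still determine the SLF on the surveyed region. All results concern uniqueness, and no noise bounds are claimed.**

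***Index Terms*— Channel gain cartography, elliptical Radon transform, identifiability, line transversals, RF tomography.**

## I. Introduction

A cognitive radio that reuses spectrum must know how strongly it will be received at places where it has made no measurement. Tomographic cartography supplies this information through a spatial loss field (SLF) [2], whose integral over a thin ellipse around a link gives the shadowing of that link [3]. Lee, Kim, and Giannakis [1] estimate the SLF under a low-rank-plus-sparse prior. From it they produce maps of the gain between one fixed radio and every other point.

The reverse step is equally natural. A network operator typically owns such maps for its fixed stations, and would like to infer the gains of links that involve none of them. One map is a function of two variables, and so is the SLF. This count suggests that one map should be enough. It is enough if shadowing is a straight-line integral, since radial differentiation then returns the field. The ellipse model turns out to behave differently.

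Inferring the map of a new access point from existing maps has been approached by deep learning [4], and error bounds for interpolating a single power map were given in [5]. Neither work characterizes the links that the data determine. Uniqueness theorems for elliptical and circular Radon transforms [6]–[8] treat other families of curves, mostly for compactly supported functions.

The closest earlier results are classical. A change of variables of the kind used by Cormack [9] turns one map into data for the exterior Radon transform, whose null space was found by Perry [10] and Quinto [11]. Lemma 1 below is that result in different coordinates. We also use the known fact that the Hilbert transform of the chord-length function of an ellipse is linear across the ellipse [12], [13]. Ellipses also govern nonuniqueness in the interior Radon problem [14], which is a different question. The use of analytic wave front sets for uniqueness follows Boman and Quinto [15].

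The new issue is the intersection of the null spaces of several anchors. Each null space is large, and is described in polar coordinates about its own anchor. For maps given on the whole plane and fields of at most polynomial growth, we compute the intersection exactly. A second anchor, wherever it is placed, eliminates one of the two parity classes in the null space of the first. What survives is a superposition of straight "walls" running past all the anchors. This yields a geometric test for each link. In particular, one anchor predicts no new link, two well-separated anchors predict the links that clearly cross the line through them, and three suitably placed anchors predict everything.

Section II states the model and the problem. Section III constructs fields that the anchors cannot see. Section IV establishes the criterion and treats maps of finite range. Section V gives examples, and Section VI concludes.

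*Notations:* Bold letters denote points of the plane, and calligraphic letters denote sets. An overbar denotes closure, and $\mathbf e_\theta:=(\cos\theta,\sin\theta)$. The pair $(p,\phi)$ labels the line $\{\mathbf y:\mathbf y\cdot\mathbf e_\phi=p\}$, as does $(-p,\phi+\pi)$. In polar coordinates $(\rho,\theta)$, we write $f_m(\rho):=\frac1{2\pi}\int_0^{2\pi}f(\rho\mathbf e_\theta)e^{-im\theta}d\theta$. The Fourier transform is $\hat\varphi(\boldsymbol\xi):=\int\varphi(\mathbf y)e^{-i\mathbf y\cdot\boldsymbol\xi}d\mathbf y$. The ramp filter $\Lambda$ acts in the variable $p$ with Fourier multiplier $|s|$; it is the derivative of the Hilbert transform. A polynomial of negative degree is zero.

## II. System Model and Problem Statement

Once the known pathloss is removed, the gain of a link with ends $\mathbf x\ne\mathbf x'$ reduces to its shadowing. In the normalized ellipse model [1, eqs. (3)–(4)], this is

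$$s(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|^{-1/2}\int_{\mathcal E(\mathbf x,\mathbf x')}f(\mathbf y)\,d\mathbf y \tag{1}$$

where $f$ is the SLF and

$$\mathcal E(\mathbf x,\mathbf x'):=\{\mathbf y:\|\mathbf y-\mathbf x\|+\|\mathbf y-\mathbf x'\|<\|\mathbf x-\mathbf x'\|+\delta\}. \tag{2}$$

The parameter $\delta>0$ is usually half a wavelength. Put $r:=\delta/2$.

All fields are locally integrable on $\mathbb R^2$, and fields that agree almost everywhere are identified. A field is *admissible* if

$$\int|f(\mathbf y)|(1+\|\mathbf y\|)^{-M}d\mathbf y<\infty \tag{3}$$

for some integer $M\ge0$. Every bounded field is admissible. Nothing is assumed about the support.

Let $\mathcal N$ be a finite nonempty set of anchors. The *map* of $\mathbf a\in\mathcal N$ with range $R\in(0,\infty]$ consists of the values $s(\mathbf a,\mathbf x)$ for $0<\|\mathbf x-\mathbf a\|<R$. A field is *invisible* from $\mathbf a$ if this map vanishes. The range is infinite unless stated otherwise.

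A link is *determined* if any two admissible fields with the same anchor maps give it the same gain. By linearity, this means that every admissible field invisible from all anchors has zero integral over the ellipse of the link. The problem is to find all determined links.

Let $\mathcal D_{\mathbf a}$ be the open disc of radius $r$ about $\mathbf a$. The triangle inequality gives

$$\mathcal D_{\mathbf a}\subset\mathcal E(\mathbf a,\mathbf x)\quad\text{for all }\mathbf x. \tag{4}$$

A *transversal* is a line that meets $\mathcal D_{\mathbf a}$ for every $\mathbf a\in\mathcal N$. Let $\mathcal T$ be the set of pairs $(p,\phi)$ that label transversals. The *width* of $\mathcal N$ is

$$\min_\phi\ \max_{\mathbf a,\mathbf b\in\mathcal N}(\mathbf a-\mathbf b)\cdot\mathbf e_\phi .$$

A transversal exists exactly when the width is less than $\delta$.

## III. Invisible Fields

### A. Null Space of a Single Map

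*Lemma 1: Place an anchor at the origin. A locally integrable $f$ is invisible from it with range $R$ if and only if both of the following hold:*

*(i) $\int_{\mathcal D_{\mathbf 0}}f=0$;*

*(ii) for every integer $m$, there is a polynomial $P_m$ of degree at most $|m|-2$ such that*

$$f_m(\rho)=\rho^{-3}P_m(1/\rho)\quad\text{for almost all }\rho\in(r,R+r). \tag{5}$$

*Proof:* See Appendix A.

### B. Invisible Walls

Let $\mathcal E$ be any open ellipse, with center $\mathbf c$, area $|\mathcal E|$, and half-width $h(\phi)$ in direction $\mathbf e_\phi$. Put $t:=p-\mathbf c\cdot\mathbf e_\phi$. The line $(p,\phi)$ meets $\mathcal E$ when $|t|<h(\phi)$, and then the chord has length

$$A_\phi(p)=\frac{2|\mathcal E|}{\pi h(\phi)^2}\sqrt{h(\phi)^2-t^2}.$$

Set $A_\phi(p)=0$ otherwise. The Hilbert transform of $\sqrt{(h^2-t^2)_+}$ equals $t$ on $(-h,h)$ [12, eq. (10)]. Therefore

$$\Lambda A_\phi(p)=\frac{2|\mathcal E|}{\pi h(\phi)^2}\quad\text{whenever the line }(p,\phi)\text{ meets }\mathcal E. \tag{6}$$

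The right side does not depend on $p$.

*Lemma 2: Suppose that some transversal misses an open ellipse $\mathcal E$. Then there is a smooth bounded field, constant along the direction of that transversal, which is invisible from all anchors and has nonzero integral over $\mathcal E$.*

*Proof:* Let $\phi$ be the normal direction of the transversal. After a small shift away from $\mathcal E$, we obtain a compact interval $\mathcal I$ of positive length such that every line $(p,\phi)$ with $p\in\mathcal I$ is a transversal and misses $\bar{\mathcal E}$. Choose a smooth $\eta\ge0$, not identically zero, supported in $\mathcal I$. Define the *wall*

$$f(\mathbf y):=(\Lambda\eta')(\mathbf y\cdot\mathbf e_\phi). \tag{7}$$

By (4), all these lines meet every ellipse $\mathcal E(\mathbf a,\mathbf x)$ with $\mathbf a\in\mathcal N$. If $A_\phi$ is the chord length of such an ellipse, then (6) gives

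$$\int_{\mathcal E(\mathbf a,\mathbf x)}f=\int A_\phi\,\Lambda\eta'\,dp=\int\eta'\,\Lambda A_\phi\,dp=\text{const}\cdot\int\eta'\,dp=0.$$

For $p\notin\mathcal I$, we have $\Lambda\eta'(p)=\frac2\pi\int\eta(t)(p-t)^{-3}dt$. Thus $f$ has one strict sign on each side of the strip, and in particular on $\mathcal E$. ■

The two lemmas settle the case of one anchor.

*Proposition 1: The map of a single anchor determines a link if and only if the anchor is one of its ends.*

*Proof:* Links ending at the anchor are measured. Conversely, put the anchor at the origin and suppose that a link with ellipse $\mathcal E$ is determined. By Lemma 2, every line meeting $\mathcal D_{\mathbf 0}$ meets $\mathcal E$. Convexity then gives $\mathcal D_{\mathbf 0}\subset\mathcal E$, so the boundary of $\mathcal E$ is a curve $\rho=\rho_{\mathcal E}(\theta)\ge r$.

Let $\zeta(\rho)$ be smooth, zero near $0$, and equal to one for $\rho\ge r$. By Lemma 1, the field $\zeta(\rho)\rho^{-3}\cos(m\theta+\theta_0)$ is invisible for all $m\ge2$ and all $\theta_0$. Its integral over $\mathcal E$ is

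$$-\int_0^{2\pi}\frac{\cos(m\theta+\theta_0)}{\rho_{\mathcal E}(\theta)}\,d\theta .$$

All these integrals must vanish, so $1/\rho_{\mathcal E}$ is a trigonometric polynomial of degree at most one. This is the polar equation of a conic with a focus at the origin. The foci of $\mathcal E$ are the ends of the link. ■

*Remark 1 (Prior information):* Suppose that the transversal in Lemma 2 is parallel to a coordinate axis. For small $\epsilon$, the fields $1$ and $1+\epsilon f$ are both positive and depend on one coordinate only, so both have rank one. A sign constraint and a rank constraint therefore do not remove the ambiguity.

Knowledge of the support is a much stronger prior. If the field is known to vanish on an annulus about the anchor contained in $r<\rho<R+r$, then (5) forces every $P_m$ to be zero, as in the classical support theorem [16]. The negative results here concern environments whose obstacles may continue beyond the surveyed region.

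## IV. Determined Links

### A. The Transversal Criterion

For $\varphi\in C_c^\infty(\mathbb R^2)$, let $\mathsf X\varphi(p,\phi)$ be its integral over the line $(p,\phi)$. Define

$$\psi_\varphi(p,\phi):=\frac1{4\pi}\Lambda\mathsf X\varphi(p,\phi)=\frac1{8\pi^2}\int_{\mathbb R}|s|\,\hat\varphi(s\mathbf e_\phi)e^{isp}ds. \tag{8}$$

Filtered backprojection [16] states that $\varphi=\mathsf B\psi_\varphi$, where

$$\mathsf B\psi(\mathbf y):=\int_0^{2\pi}\psi(\mathbf y\cdot\mathbf e_\phi,\phi)\,d\phi .$$

The next lemma is the main step. It says that with two or more anchors, every invisible field is a superposition of walls. This is false for one anchor, by the fields used in Proposition 1.

*Lemma 3: Let $|\mathcal N|\ge2$, and let $f$ be admissible and invisible from all anchors. Then there is a distribution $\mu$ in the variables $(p,\phi)$ such that*

*(p1) $\mu$ is supported in the compact set $\bar{\mathcal T}$;*

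*(p2) $\mu(\psi)=0$ for every smooth $\psi$ that depends on $\phi$ only;*

*(p3) $\int f\varphi=\mu(\psi_\varphi)$ for every $\varphi\in C_c^\infty(\mathbb R^2)$.*

*Proof:* See Appendix B.

*Proposition 2: For admissible fields and maps of infinite range, two or more anchors determine the link $(\mathbf x,\mathbf x')$ if and only if every transversal meets $\mathcal E(\mathbf x,\mathbf x')$.*

*Proof:* Necessity is Lemma 2. For sufficiency, write $\mathcal E:=\mathcal E(\mathbf x,\mathbf x')$, and let $f$ and $\mu$ be as in Lemma 3. Every line in $\bar{\mathcal T}$ meets $\bar{\mathcal E}$.

Dilate $\mathcal E$ about its center by a factor $1+\epsilon$ to obtain $\mathcal E'$, with half-widths $h'(\phi)$. Let $\varphi$ be the convolution of the indicator of $\mathcal E'$ with a smooth function $\nu$ of unit integral and small support. Then $\mathsf X\varphi(\cdot,\phi)$ is the chord length of $\mathcal E'$ convolved with $\mathsf X\nu(\cdot,\phi)$. If the support of $\nu$ is small enough, (6) shows that

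$$\psi_\varphi(p,\phi)=\frac{|\mathcal E'|}{2\pi^2h'(\phi)^2}$$

on a neighborhood of $\bar{\mathcal T}$. Properties (p1)–(p3) give $\int f\varphi=0$. Let $\nu$ tend to a point mass, and then let $\epsilon\to0$. This yields $\int_{\mathcal E}f=0$. ■

The proof applies to every open ellipse. Applied to the ellipses $\mathcal E(\mathbf a,\mathbf x)$, it shows that (p1)–(p3) also imply invisibility, so Lemma 3 describes the joint null space exactly. It also covers a target link with a different value of $\delta$, provided that the SLF is the same.

*Corollary 1: For admissible fields and maps of infinite range, the following are equivalent:*

*(i) the anchor maps determine the SLF;*

*(ii) they determine every link;*

*(iii) the width of $\mathcal N$ is at least $\delta$.*

*In particular, two anchors never suffice. Three suffice exactly when they form a triangle whose altitudes are all at least $\delta$.*

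*Proof:* If (iii) holds, then $\mathcal T$ is empty. Lemma 3 gives $\mu=0$ and hence $f=0$ for every invisible admissible field, which is (i). Clearly (i) implies (ii). If (iii) fails, there is a transversal, and Lemma 2 applies to any link whose ellipse lies on one side of it. Finally, the width of a triangle is its smallest altitude. ■

### B. Maps of Finite Range

Lemma 3 uses the maps at arbitrarily large distances. Three anchors remain sufficient at finite range if they are spread somewhat more widely. No growth condition is then needed.

*Proposition 3: Let $\mathbf a,\mathbf b,\mathbf c$ be distinct anchors. Let $\ell_1\le\ell_2$ be the distances from $\mathbf a$ to the other two, and let $\alpha\in[0,\pi/2]$ be the angle between the lines $\mathbf{ab}$ and $\mathbf{ac}$. Suppose that*

$$\alpha\ge3\sqrt{\delta/\ell_1}\qquad\text{and}\qquad 2\ell_2+\delta\le R<\infty. \tag{9}$$

*Then the three maps of range $R$ determine any locally integrable SLF on the union of the discs of radius $R+r$ about the anchors.*

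*Proof:* See Appendix C.

Two anchors never achieve this. They always have a transversal, and the wall (7) is nonzero everywhere outside an arbitrarily thin strip. So the least number of anchors is three at finite range as well.

## V. Examples

The criterion can be evaluated in closed form. Consider a link of length $d$ whose ends have signed distances $z$ and $z'$ from a line. If $zz'>0$, the shortest path between the ends that touches the line has length $\sqrt{d^2+4zz'}$. If $zz'\le0$, the line meets the link itself. Hence the line meets the ellipse exactly when

$$4zz'<\delta(2d+\delta). \tag{10}$$

By Proposition 2, the link is determined if and only if (10) holds for every transversal.

### A. Two Anchors

Place the anchors at $(\pm\ell/2,0)$ with $\ell>\delta$. The transversals are the lines $y_2=\sigma y_1+t$ with $|t|+|\sigma|\ell/2<r\sqrt{1+\sigma^2}$. All of them lie in the bow tie

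$$|y_2|<\frac{\delta\,\max\{\ell/2,|y_1|\}}{\sqrt{\ell^2-\delta^2}}. \tag{11}$$

Every link with one end above this region and one end below it is determined. A link whose ends have heights $z,z'>0$ with $4zz'\ge\delta(2d+\delta)$ is not determined.

Thus, for a new transmitter above the bow tie, the two maps fix its gain to every point below the bow tie. They do not fix its gain to a point on its own side, unless the ellipse of that link reaches the line through the anchors.

### B. Three Anchors

The real-data test of [1] uses $\delta=0.2$ ft, or about 6.1 cm. With maps of infinite range, three anchors determine the field as soon as each is that far from the line through the other two. For $\ell_1=\ell_2=10$ m, Proposition 3 shows that an angle $\alpha=14^\circ$ and a range of 21 m suffice to determine the field on the surveyed region.

## VI. Conclusion

For the continuous ellipse model, admissible fields and maps of infinite range, the links determined by any finite set of anchors have been characterized. With at least two anchors, the only obstruction is a line that passes closer than $\delta/2$ to all of them and misses the ellipse of the link. Three anchors are necessary, and three suitably placed anchors are sufficient, also at finite range.

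Two questions remain open. At finite range, the transversal condition is necessary, but its sufficiency has not been proved, and (9) requires a wider layout than Corollary 1. In addition, the proofs give no bounds on the effect of noise.

## Appendix

Markov's inequality is used repeatedly. A polynomial $Q$ of degree $n$ on an interval of length $l$ satisfies $\sup|Q'|\le(2n^2/l)\sup|Q|$ [18].

### A. Proof of Lemma 1

Put $\mathbf x=d\mathbf e_\phi$, $\beta:=d/(d+r)$, and $u:=1-r/\rho$. Solving (2) for $\rho$ shows that a point $\rho\mathbf e_\theta\ne\mathbf 0$ lies in $\mathcal E(\mathbf 0,\mathbf x)$ exactly when

$$u<\beta\cos^2\frac{\theta-\phi}2 .$$

Here $0<\beta<\beta_R:=R/(R+r)$, with $\beta_\infty:=1$. In the complex variable $u^{-1/2}e^{i\theta/2}$, the boundaries of these ellipses become straight lines. This is the connection with [9]–[11].

The integral over $\mathcal E(\mathbf 0,\mathbf x)$ tends to $\int_{\mathcal D_{\mathbf 0}}f$ as $d\to0$, so (i) is necessary. Assume (i), and define the continuous functions

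$$G_m(u):=\int_r^{r/(1-u)}f_m(\rho)\rho\,d\rho,\qquad 0\le u<\beta_R .$$

By Fubini's theorem, the $m$-th Fourier coefficient in $\phi$ of the integral over the ellipse is $T_{|m|}G_m(\beta)$, where

$$T_mG(\beta):=\int_{-\pi}^{\pi}G\big(\beta\cos^2(\tau/2)\big)\cos m\tau\,d\tau .$$

Invisibility is therefore equivalent to $T_{|m|}G_m=0$ for all $m$.

Let $m\ge0$. The binomial theorem gives $T_mu^k=2\pi4^{-k}\binom{2k}{k+m}\beta^k$, which is zero exactly when $k<m$. It follows that

$$\partial_\beta^m\big(\beta^mT_mG\big)=\beta^m\,\partial_\beta^m\,T_0G \tag{12}$$

for every monomial $G$. By uniform approximation on compact intervals, (12) holds for every continuous $G$ in the sense of distributions on $(0,\beta_R)$.

If $T_mG=0$, then (12) shows that $T_0G$ is a polynomial of degree less than $m$. The operator

$$T_0G(\beta)=2\int_0^\beta\frac{G(u)\,du}{\sqrt{u(\beta-u)}}$$

is injective by Abel inversion, and it maps each monomial to a nonzero multiple of itself. Hence $G$ is a polynomial of degree less than $m$. Conversely, $T_m$ annihilates all such polynomials.

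Finally, $G_m(0)=0$ and $rG_m'(u)=\rho^3f_m(\rho)$ almost everywhere. So $T_{|m|}G_m=0$ is equivalent to (5). ■

### B. Proof of Lemma 3

**Step 1: Behavior at infinity.** Place any one anchor at the origin. In (5), write $P_m(v)=\sum_{j\ge0}c_{m,j}v^j$, so that

$$c_{m,j}=0\quad\text{unless }j\le|m|-2. \tag{13}$$

By (3), the integrals $\int_0^{1/r}|P_m(v)|v^Mdv$ are bounded uniformly in $m$. Markov's inequality, applied to an antiderivative, bounds $v^MP_m$ on $[0,1/r]$ by $C(1+|m|)^2$.

If $Q(0)=0$, then $\sup|Q(v)/v|\le\sup|Q'|$. So each division by $v$ costs another factor $C(1+|m|)^2$, as does each differentiation. Consequently

$$\sup_{0\le v\le1/r}|P_m^{(j)}(v)|\le C_j(1+|m|)^{2M+2+2j}. \tag{14}$$

In particular, $\Phi_j:=\sum_mc_{m,j}e^{im\theta}$ is a distribution on the circle.

For almost every $\rho>r$ and every smooth $g(\theta)$, we have

$$\int_0^{2\pi}f(\rho\mathbf e_\theta)g(\theta)\,d\theta=2\pi\rho^{-3}\sum_mP_m(1/\rho)\,g_{-m}. \tag{15}$$

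The Fourier coefficients of $g$ decay faster than any power. By (14), the sum in (15) is therefore a smooth function of $v=1/\rho$ up to $v=0$. It is also smooth in any parameters on which $g$ depends smoothly.

**Step 2: A quantity that is the same for all anchors.** Let $\mathcal Q$ be the linear span of the functions $\|\mathbf y-\mathbf a\|Q(\mathbf y)$, where $\mathbf a\in\mathcal N$ and $Q$ is a complex polynomial. For large $\rho$, each $q\in\mathcal Q$ has the form $\rho^n\tilde q(1/\rho,\theta)$, with $n\ge1$ and $\tilde q$ smooth up to $v=0$. Write its expansion as $q\sim\sum_{k\le n}\rho^kq^{(k)}(\theta)$.

Fix a radial $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on the unit disc. By (15), the function $\rho\int fq\,d\theta$ has an expansion in integer powers of $\rho$. The coefficient of $\rho^{-1}$ is the finite sum

$$\kappa(q):=\sum_{j\ge0}\langle\Phi_j,q^{(j+1)}\rangle . \tag{16}$$

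Integrating in $\rho$ gives, as $T\to\infty$,

$$\int f(\mathbf y)q(\mathbf y)\chi(\mathbf y/T)\,d\mathbf y=(\text{polynomial in }T)+\kappa(q)\log T+O(1). \tag{17}$$

As with Hadamard finite parts, the logarithmic coefficient does not depend on the center of the cutoff. To see this, fix a point $\mathbf b$ and put $\zeta(\mathbf w,t):=\chi(\mathbf w-t\mathbf b)-\chi(\mathbf w)$. This function is smooth, and for small $t$ it is supported in a fixed annulus. Apply (15) and substitute $\rho=T\|\mathbf w\|$ to obtain

$$\int f(\mathbf y)q(\mathbf y)\zeta(\mathbf y/T,1/T)\,d\mathbf y=T^{n-1}H(1/T),$$

where $H$ is smooth up to $0$. The right side is a polynomial in $T$ plus $O(1)$. Hence $\kappa(q)$ has the same value whichever anchor is taken as the origin.

The functions $\|\mathbf y\|Q(\mathbf y)$ are spanned by $\rho^{A+B+1}e^{i(A-B)\theta}$ with integers $A,B\ge0$. For such a function, $\kappa=2\pi c_{B-A,\,A+B}$, which is zero by (13). Applying this at each anchor in turn gives

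$$\kappa(q)=0\quad\text{for all }q\in\mathcal Q. \tag{18}$$

**Step 3: A second anchor removes one parity class.** Keep one anchor at the origin, and rotate so that another is at $\mathbf b=(\ell,0)$ with $\ell>0$. Let $\Phi_j^-$ be the part of $\Phi_j$ with $m\equiv j\pmod2$. We show that every $\Phi_j^-$ vanishes.

For any anchor $\mathbf a$, expand $\|\mathbf y-\mathbf a\|=\rho(1-2\mathbf a\cdot\mathbf e_\theta/\rho+\|\mathbf a\|^2/\rho^2)^{1/2}$ in powers of $1/\rho$. This shows that

$$q^{(k)}(\theta+\pi)=(-1)^{k+1}q^{(k)}(\theta)\quad\text{for all }q\in\mathcal Q .$$

So only the $\Phi_j^-$ contribute to (16).

Suppose that $j$ is the least index with $\Phi_j^-\ne0$. For $k\ge0$ and a homogeneous polynomial $Q$ of degree $j+1$, take

$$q(\mathbf y):=\big(\|\mathbf y\|-\|\mathbf y-\mathbf b\|\big)^{2k+1}Q(\mathbf y).$$

In each term of the binomial expansion, exactly one of the two distances has an odd exponent. Hence $q\in\mathcal Q$. The leading term of $q$ is $\rho^{j+1}(\ell\cos\theta)^{2k+1}Q(\mathbf e_\theta)$. Equations (16) and (18) therefore give

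$$\big\langle\cos\theta\,\Phi_j^-,\ \cos^{2k}\theta\;Q(\mathbf e_\theta)\big\rangle=0 .$$

If $j$ is even, $Q(\mathbf e_\theta)$ can be $\cos\theta$ or $\sin\theta$. If $j$ is odd, it can be $1$ or $\cos\theta\sin\theta$. In either case, the products with $\cos^{2k}\theta$ span all trigonometric polynomials whose harmonics are congruent to $j+1$ modulo 2.

These are the only harmonics present in $\cos\theta\,\Phi_j^-$, so that distribution is zero. This means that $c_{m+2,j}=-c_{m,j}$ for all $m\equiv j\pmod2$. Since $c_{0,j}=c_{1,j}=0$ by (13), we obtain $\Phi_j^-=0$, a contradiction.

The anchor at the origin was arbitrary. Thus, about every anchor and for $\rho>r$,

$$f_m\in\operatorname{span}\{\rho^{-n}:3\le n\le|m|,\ n\equiv m\ (\mathrm{mod}\ 2)\}. \tag{19}$$

**Step 4: Construction of $\mu$.** The field need not be integrable along lines, so its line integrals are defined by duality.

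Let $\mathcal S$ consist of the smooth $q$ with $|\partial^\gamma q(\mathbf y)|\le C_\gamma(1+\|\mathbf y\|)^{-|\gamma|}$ for every multi-index $\gamma$. A subset of $\mathcal S$ is *bounded* if the constants are uniform over it. By (14) and (15), we have $\int fq\,d\theta=O(\rho^{-3})$ uniformly over bounded subsets. Hence the iterated integral

$$L(q):=\int_0^\infty\Big(\int_0^{2\pi}fq\,d\theta\Big)\rho\,d\rho$$

converges. By dominated convergence, $L(q_k)\to L(q)$ whenever $q_k\to q$ pointwise within a bounded subset of $\mathcal S$.

In particular, $L(q)=\lim_{T\to\infty}\int fq\,\chi((\mathbf y-\mathbf b)/T)\,d\mathbf y$ for any point $\mathbf b$. So $L$ does not depend on the anchor used as the origin. Lemma 1 also gives $L(1)=0$, since $P_0=0$.

Let $\Sigma$ consist of the smooth $\psi(p,\phi)$ with $|\partial_p^j\partial_\phi^k\psi|\le C_{jk}(1+|p|)^{-j}$ for all $j,k$. This class is unchanged by a shift of the origin. We have

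$$\mathsf B\psi(\rho\mathbf e_\theta)=\int_0^{2\pi}\psi(\rho\cos\tau,\theta+\tau)\,d\tau .$$

Thus all derivatives $(\rho\partial_\rho)^j\partial_\theta^k\mathsf B\psi$ are bounded, as are all Cartesian derivatives. It follows that $\mathsf B$ maps bounded subsets of $\Sigma$ to bounded subsets of $\mathcal S$. Define

$$\mu(\psi):=L(\mathsf B\psi),\qquad\psi\in\Sigma .$$

Property (p2) holds because $\mathsf B$ maps a function of $\phi$ to a constant. For large $|p|$, we have $\psi_\varphi=-(4\pi^2)^{-1}\int\mathsf X\varphi(t,\phi)(p-t)^{-2}dt$. So $\psi_\varphi\in\Sigma$, and (p3) follows from $\varphi=\mathsf B\psi_\varphi$.

Put $\mathcal K_{\mathbf a}:=\{(p,\phi):|p-\mathbf a\cdot\mathbf e_\phi|\le r\}$. We claim that $\mu(\psi)=0$ if $\psi\in\Sigma$ vanishes on $\mathcal K_{\mathbf a}$ for some anchor $\mathbf a$.

Take $\mathbf a$ as the origin. By the continuity of $L$, we may cut off in $p$ and expand in a Fourier series in $\phi$. It thus suffices to treat $\psi=\psi_0(p)e^{-im\phi}$, with $\psi_0$ compactly supported and zero on $[-r,r]$. Then $\mathsf B\psi$ is bounded, vanishes for $\rho\le r$, and contains only the harmonic $-m$. Therefore

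$$\mu(\psi)=\int_{\rho>r}f_m(\rho)e^{im\theta}\,\mathsf B\psi\,d\mathbf y,$$

and this integral converges absolutely. By Fubini's theorem, it is a weighted average of integrals of $f_m(\rho)e^{im\theta}$ along lines at distance $p>r$ from the origin. For a term $\rho^{-n}$ in (19), such a line integral equals

$$p^{1-n}e^{im\phi}\int_{-\pi/2}^{\pi/2}\cos^{n-2}\tau\;e^{im\tau}\,d\tau .$$

Since $n\equiv m\pmod2$ and $n-2<|m|$, the integrand contains only nonzero even frequencies. The integral is zero, which proves the claim.

Now let $\mathcal K:=\bigcap_{\mathbf a\in\mathcal N}\mathcal K_{\mathbf a}$, and suppose that $\psi\in\Sigma$ vanishes near $\mathcal K$. Number the anchors. By compactness, there are compactly supported smooth functions $\chi_i$, equal to one on $\mathcal K_{\mathbf a_i}$, with $\psi\prod_i\chi_i=0$. Then

$$\psi=\sum_i\psi\,\chi_1\cdots\chi_{i-1}(1-\chi_i),$$

and the claim applies to each term. So $\mu$ acts on $\Sigma$ as a distribution with compact support in $\mathcal K$.

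**Step 5: Isolated lines.** It remains to replace $\mathcal K$ by $\bar{\mathcal T}$. Put

$$\omega(\phi):=\delta-\max_{\mathbf a,\mathbf b\in\mathcal N}(\mathbf a-\mathbf b)\cdot\mathbf e_\phi .$$

The section of $\mathcal K$ at $\phi$ is an interval of length $\omega(\phi)$, and is empty if $\omega(\phi)<0$. If $\omega(\phi)>0$, the section lies in $\bar{\mathcal T}$.

The function $\omega$ is $\pi$-periodic and has finitely many zeros. At a zero that is a limit of directions with $\omega>0$, the section is a single point, and it lies in $\bar{\mathcal T}$ by compactness. Consequently, each point of $\mathcal K\setminus\bar{\mathcal T}$ labels a line such that no other line of $\mathcal K$ has a nearby direction.

Choose coordinates in which this line is $y_1=0$, labeled by $(0,0)$ and $(0,\pi)$. Near $(0,0)$, the distribution $\mu$ is a finite sum

$$\mu(\psi)=\sum_{j,k}b_{jk}\,\partial_p^j\partial_\phi^k\psi(0,0).$$

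Both $\mu$ and $\psi_\varphi$ are invariant under $(p,\phi)\mapsto(-p,\phi+\pi)$, so the two labels contribute equally in (p3).

Apply (p3) to $\varphi^\lambda(\mathbf y):=e^{i\lambda y_1}\varphi(\mathbf y)$, and let $\lambda\to\infty$. For $\phi$ bounded away from $0$ and $\pi$, equation (8) shows that $\psi_{\varphi^\lambda}$ and all its derivatives decay faster than any power of $\lambda$. At $(0,0)$, the same equation gives

$$\partial_p^j\partial_\phi^k\psi_{\varphi^\lambda}(0,0)=\frac{i^j\lambda^{j+k+1}}{4\pi}\int(-it)^k\varphi(0,t)\,dt+O(\lambda^{j+k}).$$

Suppose that some $b_{jk}$ is nonzero, and choose one with $n:=j+k$ maximal. Choose $\varphi$ so that, among the moments of $\varphi(0,\cdot)$ of orders $0,\ldots,n$, only the $k$-th is nonzero. Then $|\int f\varphi^\lambda|$ grows like $\lambda^{n+1}$. This is impossible, because it is at most $\int|f\varphi|$.

So $\mu$ vanishes near every point of $\mathcal K\setminus\bar{\mathcal T}$, and (p1) follows. ■

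### C. Proof of Proposition 3

Let $f$ be invisible from the three anchors with range $R$, and put $R':=R+r$. We use three facts about the analytic wave front set $WF_A$ [17, Secs. 8.4–8.5].

1. It transforms as a set of covectors under analytic changes of coordinates, and is unaffected by nonvanishing analytic factors.
2. It is empty over a point exactly when the distribution is real analytic near that point.
3. Suppose a function is holomorphic in a local tube whose imaginary parts lie in an open convex cone $\Gamma$, and is bounded there by a negative power of the size of the imaginary part. Then $WF_A$ of its boundary value lies in the dual cone of $\Gamma$ [17, Th. 8.4.8].

**Step 1: Singularities allowed by one map.** Take $\mathbf b$ as the origin. Put $v:=1/\rho$, $v_0:=1/R'$, and $v_1:=1/r$. By Lemma 1,

$$\rho^3f=\sum_{m\ne0}P_m(v)e^{im\theta},\qquad v_0<v<v_1,$$

in the sense of distributions. The $P_m$ are bounded in $L^1(v_0,v_1)$. Markov's inequality, applied to an antiderivative, gives $|P_m|\le Cm^2$ on $[v_0,v_1]$. The Bernstein–Walsh inequality [19] extends this to complex $v$:

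$$|P_m(v)|\le Cm^2\exp\Big(|m|\,\Big|\operatorname{Im}\arccos\frac{2v-v_0-v_1}{v_1-v_0}\Big|\Big).$$

Fix $v_*\in(v_0,v_1)$ and numbers $K'>K>K_*:=[(v_*-v_0)(v_1-v_*)]^{-1/2}$. Near $v_*$, the exponent above is at most $K|m||\operatorname{Im}v|$. Hence the sums over $m>0$ and $m<0$ are holomorphic for $\pm\operatorname{Im}\theta>K'|\operatorname{Im}v|$, respectively, and are $O(|\operatorname{Im}\theta|^{-3})$ there.

Apply the third fact and let $K'\downarrow K_*$. Every covector $\xi_v\,dv+\xi_\theta\,d\theta$ in $WF_A(f)$ over $v_*$ then satisfies $|\xi_v|\le K_*|\xi_\theta|$. Its Euclidean radial and tangential components are $-v_*^2\xi_v$ and $v_*\xi_\theta$. Thus, at distance $\rho$ from $\mathbf b$, its angle $\vartheta$ with the tangential direction satisfies

$$\tan^2\vartheta\le\frac{r}{(\rho-r)(1-\rho/R')}. \tag{20}$$

**Step 2: The field is analytic near $\bar{\mathcal D}_{\mathbf a}$.** Put $\epsilon:=\sqrt{\delta/\ell_1}$. By (9), $\epsilon\le\pi/6$. For $\mathbf y\in\bar{\mathcal D}_{\mathbf a}$ and $\rho=\|\mathbf y-\mathbf b\|$, we have $\rho-r\ge\ell_1-\delta>0$ and $\rho/R'\le1/2$. So (20) gives $\sin\vartheta\le\epsilon$.

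The direction of $\mathbf y-\mathbf b$ differs from that of $\mathbf a-\mathbf b$ by at most $\arcsin(\epsilon^2/2)$. Every covector of $WF_A(f)$ over $\mathbf y$ therefore makes an angle of at most

$$\arcsin\epsilon+\arcsin(\epsilon^2/2)\le1.1\,(\epsilon+\epsilon^2/2)<1.5\,\epsilon$$

with the normal to the line $\mathbf{ab}$. The same holds for the normal to $\mathbf{ac}$. These two normals make an angle $\alpha\ge3\epsilon$, so no such covector exists. Hence $f$ is real analytic on a disc of some radius $r'\in(r,R')$ about $\mathbf a$.

**Step 3: The field vanishes.** Now take $\mathbf a$ as the origin. Each $f_m$ is real analytic on $(0,r')$ and bounded as $\rho\to0$. It equals $\rho^{-3}P_m(1/\rho)$ on $(r,r')$, and therefore on all of $(0,r')$. Boundedness at zero forces $P_m=0$. Thus $f_m=0$ on $(0,R')$ for every $m$, and $f$ vanishes on the disc of radius $R'$ about $\mathbf a$.

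By (9), this disc contains the discs of radius $2r$ about $\mathbf b$ and $\mathbf c$. The polynomials in (5) for those two anchors then vanish on an interval, and hence identically. So $f$ also vanishes on the discs of radius $R'$ about $\mathbf b$ and $\mathbf c$. ■

## References

[1] D. Lee, S.-J. Kim, and G. B. Giannakis, "Channel gain cartography for cognitive radios leveraging low rank and sparsity," *IEEE Trans. Wireless Commun.*, vol. 16, no. 9, 2017.

[2] P. Agrawal and N. Patwari, "Correlated link shadow fading in multi-hop wireless networks," *IEEE Trans. Wireless Commun.*, vol. 8, no. 8, pp. 4024–4036, 2009.

[3] J. Wilson and N. Patwari, "Radio tomographic imaging with wireless networks," *IEEE Trans. Mobile Comput.*, vol. 9, no. 5, pp. 621–632, 2010.

[4] Z. Dai, D. Wu, X. Xu, and Y. Zeng, "Generating CKM using others' data: Cross-AP CKM inference with deep learning," arXiv:2411.17716, 2024.

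[5] D. Romero, T. N. Ha, R. Shrestha, and M. Franceschetti, "Theoretical analysis of the radio map estimation problem," arXiv:2310.15106, 2023.

[6] S. Moon, "On the determination of a function from an elliptical Radon transform," *J. Math. Anal. Appl.*, vol. 416, no. 2, pp. 724–734, 2014.

[7] J. W. Webber, S. Holman, and E. T. Quinto, "Ellipsoidal and hyperbolic Radon transforms; microlocal properties and injectivity," arXiv:2212.00243, 2022.

[8] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.*, vol. 139, pp. 383–414, 1996.

[9] A. M. Cormack, "The Radon transform on a family of curves in the plane," *Proc. Amer. Math. Soc.*, vol. 83, pp. 325–330, 1981.

[10] R. M. Perry, "On reconstructing a function on the exterior of a disk from its Radon transform," *J. Math. Anal. Appl.*, vol. 59, pp. 324–341, 1977.

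[11] E. T. Quinto, "Singular value decompositions and inversion methods for the exterior Radon transform and a spherical transform," *J. Math. Anal. Appl.*, vol. 95, pp. 437–448, 1983.

[12] M. Agranovsky, A. Koldobsky, D. Ryabogin, and V. Yaskin, "An analog of polynomially integrable bodies in even-dimensional spaces," arXiv:2211.12693, 2022.

[13] M. Haltmeier, "Inversion of circular means and the wave equation on convex planar domains," arXiv:1206.1246, 2012.

[14] C. Hägg, "An ellipse criterion for exact nonuniqueness in the planar interior Radon problem," arXiv:2608.29442, 2026.

[15] J. Boman and E. T. Quinto, "Support theorems for real-analytic Radon transforms," *Duke Math. J.*, vol. 55, pp. 943–948, 1987.

[16] F. Natterer, *The Mathematics of Computerized Tomography*. Philadelphia, PA, USA: SIAM, 2001.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Berlin, Germany: Springer, 1990.

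[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York, NY, USA: Springer, 1995.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.
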